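\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[]{Pivoting a Randomly Rotated Matrix: better by how much?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A = Q^T D Q \in \mathbb{R}^{n \times n}$ be positive-definite, where $Q$ is a random orthogonal matrix and $D$ has a nondegenerate limiting spectrum. We run $k \sim tn$ steps of partial Cholesky and draw each pivot with probability proportional to the $\beta$-th power of the residual diagonal. Steinerberger observed numerically that increasing $\beta$ helps a little. We determine the size of this effect. The expected trace error, which is of order $n$, is smaller than for uniform pivots by an amount of order $\min(\beta, \sqrt{n})$ whenever $1/n \leq \beta \leq n/\log^4 n$. The same holds for the squared Frobenius error. For $\beta = o(\sqrt n)$ the improvement is asymptotically linear in $\beta$, with an explicit slope. No choice of $k$ columns gains more than $\mathcal{O}(\sqrt n)$.
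\end{abstract}

\maketitle

\section{Introduction}

\subsection{Gibbs pivoting.} The partial Cholesky algorithm builds a low-rank approximation of a positive-definite matrix $A \in \mathbb{R}^{n \times n}$ one column at a time. Starting from $M^{(0)} = A$, it selects a pivot $i$ and updates the residual by
$$ M^{(s+1)} = M^{(s)} - \frac{M^{(s)} e_i e_i^T M^{(s)}}{M^{(s)}_{ii}}.$$
Once the pivots in a set $S$ have been used, in any order, the residual is
$$ M^S = A - A_{\cdot S} A_{SS}^{-1} A_{S \cdot}.$$
We measure it by $\|M\|_p^p = \tr M^p$, so that $p=1$ gives the trace norm and $p=2$ the squared Frobenius norm. The \emph{Gibbs rule} of Chen-Epperly-Tropp-Webber \cite{chen} selects an unused index $i$ with probability proportional to $(M^{(s)}_{ii})^{\beta}$. Here $\beta = 0$ is uniform pivoting, $\beta=1$ is the rule analyzed in \cite{chen}, $\beta = 2$ is the rule analyzed by Steinerberger \cite{stein}, and $\beta = \infty$ is greedy pivoting.

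Steinerberger \cite{stein} compared these rules on matrices $Q^T D Q$ with random orthogonal $Q$. He found that all of them give similar errors, that the error nonetheless decreases with $\beta$, and that alternating between uniform and greedy pivots keeps much of the advantage of the latter. We ask how much a given $\beta$ gains on such a matrix, and how this compares with the best possible choice of columns.

\subsection{The leading order.} Throughout the paper, $A = Q^T D Q$ with $Q$ Haar distributed. The matrix $D = D_n$ is deterministic and diagonal, with entries $\lambda_i \in [n^{-\alpha}, 1]$ for some fixed $\alpha$. We assume that the empirical distribution of the $\lambda_i$ converges weakly to a measure $\mu$ that has no atom at $0$ and is not a point mass. A typical example is $\lambda_i = (i/n)^3$. We fix $0<t<1$ and an integer $p \geq 1$, and set $k = \lfloor tn \rfloor$. Constants $c, C>0$ may depend on $t$, $p$ and the sequence $(D_n)$, but never on $n$ or $\beta$, and $n$ is assumed to be large.

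For $0 \leq x < 1$, define the \emph{error curve} $T(x) > 0$ by
$$ \int \frac{\lambda}{T(x) + x \lambda} \, d\mu(\lambda) = 1.$$
This function is smooth. It is strictly convex, since differentiating twice gives
\begin{equation} \label{convex}
T''(x) \int \frac{\lambda \, d\mu}{(T(x) + x\lambda)^2} = 2 \int \frac{\lambda (T'(x) + \lambda)^2 \, d\mu}{(T(x) + x\lambda)^3} > 0.
\end{equation}
We write $\E_\beta$ for the expectation over both $Q$ and the pivots of the Gibbs rule. Standard arguments show that, to leading order, the pivots are irrelevant.

\begin{prop}
We have $\E_0 \tr M^{(k)} = n T(t) + o(n)$. Moreover, with probability at least $1 - Ce^{-n}$,
$$ \max_{|S| = k} \left| \, \|M^S\|_p^p - \E_0 \|M^{(k)}\|_p^p \, \right| \leq C \sqrt{n}.$$
\end{prop}

Any difference between the rules must therefore be sought in lower order terms.

\section{Results}

\subsection{The gain.} Our main result describes
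$$ \gain_p(\beta) = \E_0 \|M^{(k)}\|_p^p - \E_\beta \|M^{(k)}\|_p^p.$$
It involves the normalized height of the error curve above its tangent at $y$,
$$ \kappa(x,y) = \frac{T(x) - T(y) - (x-y) T'(y)}{(x-y)^2} = \int_0^1 u \, T''(x + u(y-x)) \, du > 0.$$

\begin{thm}
For all $1/n \leq \beta \leq n/\log^4 n$,
$$ c \min(\beta, \sqrt{n}) \leq \gain_p(\beta) \leq C \min(\beta, \sqrt n).$$
There are numbers $\gamma_{p,n} \in [c,C]$, independent of $\beta$, such that
$$ \gain_p(\beta) = (1 + o(1)) \, \gamma_{p,n} \, \beta \qquad \mbox{if, in addition, } \beta = o(\sqrt n).$$
For the trace norm and the Frobenius norm,
$$ \lim_{n \to \infty} \gamma_{1,n} = 2 \int_0^t \frac{T(t) \kappa(x,t)}{T(x)} \, dx, \qquad
\lim_{n \to \infty} \gamma_{2,n} = -2 \int_0^t \frac{\partial_t \left[ T(t)^2 \kappa(x,t) \right]}{T(x)} \, dx.$$
\end{thm}

This proves the ordering seen in \cite{stein} for fixed exponents: if $0 \leq \beta < \beta' < \infty$, then $\beta'$ has strictly smaller expected error once $n$ is large. The rule $\beta = 2$ gains asymptotically twice as much as the rule $\beta=1$, for every $p$ and every spectrum in our class.

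The two scales have a simple heuristic explanation. The diagonal entries of the residual differ from each other by about $n^{-1/2}$. The Gibbs rule thus finds a pivot that exceeds the average by about $\beta/n$, until this saturates at $n^{-1/2}$, and there are about $n$ steps. The obstacle to a proof is that the rule looks at the whole diagonal. In general this destroys the rotational invariance of the residual, and the bias accumulates from step to step. We deal with all steps at once, by a single integration by parts on the orthogonal group.

\subsection{Almost greedy pivoting.} A fixed $\beta$ gains only $\mathcal{O}(1)$. Once $\beta$ reaches $\sqrt{n}$, a rule that selects pivots by the diagonal alone gains a fixed fraction of what an exhaustive search would gain.

\begin{corollary}
If $\sqrt{n} \leq \beta \leq n/\log^4 n$, then
$$ \gain_p(\beta) \geq c \left( \E_0 \|M^{(k)}\|_p^p - \E \min_{|S| = k} \|M^S\|_p^p \right),$$
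and both sides are of order $\sqrt n$.
\end{corollary}

At the upper end of this range the rule is very close to greedy. With probability at least $1 - 1/n$, every pivot is within a factor $1 - 3 (\log^5 n)/n$ of the largest diagonal entry. For larger $\beta$, including $\beta = \infty$ itself, we prove only the upper bound $C \sqrt n$. We also do not identify the constant in front of $\sqrt n$.

\subsection{Some examples.} \textit{1. Power laws.} The experiments in \cite[\S 2.3]{stein} use $n = 100$ and $k=50$. Table 1 compares the relative trace errors reported there with the error curve. The values for $\beta=1$ agree with the limit to both reported digits, while those for greedy pivoting lie visibly below it. This is consistent with corrections of relative size $1/n$ and $1/\sqrt n$. For $\lambda_i = i/n$ and $t = 1/2$, numerical integration gives $\lim \gamma_{1,n} \approx 0.10$. At $n=100$ this corresponds to about $0.002 \cdot \tr A$ for each unit of $\beta$.

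\begin{table}[h!]
\begin{tabular}{| l | c | c | c |}
\hline
$\lambda_i$ proportional to & $T(1/2)/T(0)$ & $\beta = 1$ in \cite{stein} & $\beta = \infty$ in \cite{stein} \\ \hline
$1 + i/n$ & 0.491 & 0.49 & 0.48 \\ \hline
$i$ & 0.398 & 0.40 & 0.37 \\ \hline
$i^3$ & 0.182 & 0.18 & 0.15 \\ \hline
$i^5$ & 0.071 & 0.07 & 0.04 \\ \hline
\end{tabular}
\vspace{4pt}
\caption{The ratio $\tr M^{(n/2)} / \tr A$.}
\end{table}

\textit{2. Marchenko-Pastur.} If $\mu$ is the rescaled limiting spectrum of a square Wishart matrix, then $T(x) = (1-x)^2 T(0)$ and $\kappa$ is constant. For $1/n \leq \beta = o(\sqrt n)$ the gain in the trace norm is asymptotically $2 \beta t (1-t)$ times the average eigenvalue.

\subsection{Alternating pivots.} To guard against misleading diagonals, \cite{stein} proposes choosing every second pivot uniformly. Our proof also gives the cost of this precaution when the other pivots are chosen by a Gibbs rule.

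\begin{corollary}
Let $1/n \leq \beta \leq n/\log^4 n$. The rule that alternates between the exponents $\beta$ and $0$ has a gain of order $\min(\beta, \sqrt n)$. If $\beta = o(\sqrt n)$ and $p \in \{1,2\}$, its gain is $(1/2 + o(1)) \gain_p(\beta)$.
\end{corollary}

In particular, for large $n$, alternating between uniform and almost greedy pivots is better than using any fixed exponent.

\subsection{Related results.} The error bounds of Chen-Epperly-Tropp-Webber \cite{chen} for $\beta = 1$ have been sharpened by Epperly \cite{epperly} and by Divan-Gilles \cite{divan}, who also allow approximate sampling. These bounds hold for every matrix but are too coarse to separate the rules considered here. Our ordering is specific to the random model: Epperly \cite[\S 4.4]{thesis} gives an example on which exponents $\beta > 1$ do badly. We know of no earlier result on the sign or the size of the gain on randomly rotated matrices.

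We claim little novelty for the Proposition. The curve $T$ appears in the work of Derezi\'nski-Liang-Liao-Mahoney \cite{der} on Nystr\"om approximation with sub-Gaussian sketches; see LeJeune et al. \cite{lejeune} for orthogonal sketches. Concentration for spectra of random compressions was studied by Meckes-Meckes \cite{meckes}. Several of our tools are also borrowed. The covariance formula \eqref{cov} is standard (see \cite{chat} for its use in disordered systems). The symmetrization in \eqref{exch} resembles a step in \cite{der}. The dyadic argument in Lemma 4 is that of Rademacher-Menshov and Kwapie\'n-Pe{\l}czy\'nski \cite{kp}.

\section{Proofs}

\subsection{Preliminaries.} Changing the sign of a row of $Q$ does not change $A$, so we take $Q$ to be Haar distributed on $SO(n)$. The symbols $\PP$, $\E$ and $\Cov$ refer to this measure, $\|\cdot\|$ is the operator norm, and $[X,Y] = XY - YX$. With the metric induced by $\|\cdot\|_F$, the group $SO(n)$ has Ricci curvature $(n-2)/4$. We use two standard consequences, see \cite[\S 4.4]{agz} and \cite[\S 3.2]{bgl}. If $f$ is $\Lambda$-Lipschitz with respect to $\|\cdot\|_F$, then
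\begin{equation} \label{conc}
\PP( |f - \E f| \geq u) \leq C e^{- c n u^2/\Lambda^2}.
\end{equation}
The heat semigroup has the form $e^{\tau \Delta} f(Q) = \E_U f(UQ)$ for a random $U = U_\tau \in SO(n)$, and
\begin{equation} \label{heat}
\| \nabla e^{\tau \Delta} f \|_{\infty} \leq e^{-(n-2)\tau/4} \| \nabla f \|_\infty.
\end{equation}

We will mostly eliminate the indices in their natural order. With $[s] = \{1, \dots, s\}$, let $H_s$ be the inverse of $A_{[s][s]}$ padded with zeros, and set
$$ Y_s = I - H_s A, \qquad N_s = M^{[s]} = Y_s^T A Y_s, \qquad d_j(s) = (N_s)_{jj} \quad (j > s).$$
Then $0 \preceq N_s \preceq I$. For two matrices $A, A'$ we have $H_s - H_s' = H_s'(A'-A)H_s$. This gives the following identities, where a dot denotes a derivative:
\begin{equation} \label{pert}
Y_s' - Y_s = - H_s' (A' - A) Y_s, \qquad \dot{N}_s = Y_s^T \dot{A} Y_s.
\end{equation}
We abbreviate
$$ T_s = \E \tr N_s, \qquad \bar{d}_s = \E d_j(s) = \frac{T_s}{n-s}, \qquad F_{p,s} = \tr N_s^p.$$
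It will be important to allow $p=0$ as well, with $F_{0,s} = - \log \det A_{[s][s]}$.

\begin{lemma}
There is $\varepsilon > 0$ such that the event
$$\Omega = \{ A_{SS} \succeq \varepsilon I \mbox{ for all } |S| \leq k+1 \}$$
has probability at least $1 - e^{-n}$.
\end{lemma}
\begin{proof}
Since $\mu(\{0\}) = 0$, there is $\delta > 0$ such that at least $r = k + 1 + \lceil \delta n \rceil \leq n-2$ of the $\lambda_i$ exceed $\delta$. Let $P$ project onto $r$ of the corresponding coordinates, so that $x^T A x \geq \delta |PQx|^2$. For a fixed unit vector $x$, the variable $|PQx|^2$ has the $\mathrm{Beta}(r/2, (n-r)/2)$ distribution, and so $\PP(|PQx| \leq 2 \zeta) \leq C^n \zeta^r$ for $0<\zeta<1$. The unit vectors with at most $k+1$ nonzero entries have a $\zeta$-net of size at most $2^n (3/\zeta)^{k+1}$. Thus all of them satisfy $|PQx| \geq \zeta$, except with probability $(6C)^n \zeta^{\delta n}$. Take $\zeta$ small and $\varepsilon = \delta \zeta^2$.
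\end{proof}

The event $\Omega$ is invariant under signed permutations of the columns of $Q$. On $\Omega$ we have $d_j(s) \geq \varepsilon$ for $s \leq k$, and hence $\bar d_s \geq c$ and $T_s \geq cn$. Also on $\Omega$, the matrices $A, H_s, Y_s, N_s$ have operator norm at most $C$ and are $C$-Lipschitz functions of $Q$ in the Frobenius norm. These two properties pass to products of bounded length.

Because $A \succeq n^{-\alpha} I$, all these quantities and their derivatives are bounded by a power of $n$ on the whole group. The complement of $\Omega$ therefore contributes exponentially little to their expectations, and we absorb such terms without comment. If $f$ is polynomially bounded and is $\Lambda$-Lipschitz on $\Omega$, with $1 \leq \Lambda \leq n^C$, then passing to a Lipschitz extension shows that \eqref{conc} holds for the event $\Omega \cap \{|f - \E f| \geq u\}$.

\subsection{Proof of the Proposition.}
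\begin{proof}
On $\Omega$, the functions $F_{p,s}$ and $F_{0,s}$ are $C\sqrt n$-Lipschitz. The Euclidean norm of $(d_j(s) - \bar d_s)_{j>s}$ is $C$-Lipschitz and, by \eqref{conc} for each entry, has mean at most $C$. We apply \eqref{conc} and take a union bound over at most $2^n$ sets. With probability at least $1 - Ce^{-n}$, every set $S$ of size $s \leq k$ satisfies
\begin{equation} \label{unif}
\begin{gathered}
|\tr (M^S)^p - \E F_{p,s}| + |\log \det A_{SS} + \E F_{0,s}| \leq C \sqrt n, \\
\sum_{j \notin S} (M^S_{jj} - \bar d_s)^2 \leq C.
\end{gathered}
\end{equation}
Since $\E_0 \|M^{(k)}\|_p^p = \E F_{p,k}$, this gives the second claim.

Let $\mathsf{e}_s$ be the $s$-th elementary symmetric polynomial of the $\lambda_i$. The identities behind volume sampling \cite{desh},
$$ \sum_{|S| = s} \det A_{SS} = \mathsf{e}_s, \qquad \sum_{|S| = s} \det A_{SS} \cdot \tr M^S = (s+1) \mathsf{e}_{s+1},$$
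together with \eqref{unif} give $T_s = (s+1) \mathsf{e}_{s+1}/\mathsf{e}_s + \mathcal{O}(\sqrt n)$. For $\theta > 0$, the sequence $\mathsf{e}_s \theta^s$ is proportional to the law of a sum of independent Bernoulli variables with means $\theta \lambda_i/(1 + \theta \lambda_i)$. It is log-concave, and by Hoeffding's inequality its mode is
$$ n \int \frac{\theta \lambda}{1 + \theta \lambda} \, d\mu + o(n).$$
The integral is strictly increasing in $\theta$ and equals $x$ at $\theta = x/T(x)$. Hence $\mathsf{e}_s/\mathsf{e}_{s+1} \to x/T(x)$ whenever $s/n \to x \in (0,t]$. As $T_s$ is monotone in $s$ and $T_0/n \to T(0)$, we obtain
\begin{equation} \label{first}
T_s = n T(s/n) + o(n) \qquad \mbox{uniformly in } 0 \leq s \leq k.
\end{equation}
The case $s=k$ is the first claim.
\end{proof}

\subsection{Two computations.} Let $0 \leq s < m \leq k$. Split the nonzero part $B$ of $N_s$ into blocks $B_{11}, B_{12}, B_{21}, B_{22}$ according to the index sets $\{s+1, \dots, m\}$ and $\{m+1, \dots, n\}$, and put
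$$ R = B_{21} B_{11}^{-1} B_{12}, \qquad N = B_{22} - R, \qquad a_p(s,m) = \frac{\E \tr (N^p R)}{m-s}.$$
Then $N$ is the nonzero part of $N_m$, while $0 \preceq R \preceq I$ has rank at most $m-s$. The $a_p$ are thus the moments of a positive measure on $[0,1]$ of mass at most $1$, and
\begin{equation} \label{holder}
a_1^p \leq a_p \leq a_0 \leq 1 \qquad \mbox{for } p \geq 1.
\end{equation}
The first computation determines the sign of the effect.

\begin{lemma}
For every integer $p \geq 0$,
$$ \E \left[ F_{p,m} \cdot (d_n(s) - d_{s+1}(s)) \right] = \frac{2 \max(p,1) \, a_p(s,m)}{n-m}.$$
\end{lemma}
\begin{proof}
For $s < i \leq m < j$, let $X_{ij} = e_j e_i^T - e_i e_j^T$ and let $\partial_{ij}$ be the derivative along $Q e^{\tau X_{ij}}$. This rotation fixes the first $s$ columns of $Q$, so $\partial_{ij} B = [B, X_{ij}]$. In particular, $\partial_{ij} (N_s)_{ij} = d_j(s) - d_i(s)$. By invariance of the Haar measure,
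$$ \E [ F_{p,m} \cdot (d_j(s) - d_i(s)) ] = - \E [ (N_s)_{ij} \, \partial_{ij} F_{p,m} ].$$
By symmetry, the left side is the same for all $(m-s)(n-m)$ pairs $(i,j)$. The sum of the right sides is $-\E \dot F_{p,m}$, where the derivative is taken in the direction $\dot B = [B,X]$ with $X = \sum (N_s)_{ij} X_{ij}$. In blocks,
$$ \dot B_{11} = 2 B_{12} B_{21}, \qquad \dot B_{12} = B_{12} B_{22} - B_{11} B_{12}, \qquad \dot B_{22} = -2 B_{21} B_{12}.$$
It follows that $\dot R = B_{22} R + R B_{22} - 2 B_{21} B_{12} - 2R^2$, and so $\dot N = -NR - RN$. This gives $\dot F_{p,m} = -2p \tr(N^p R)$ for $p \geq 1$. Finally, $\dot F_{0,m} = - \tr (B_{11}^{-1} \dot B_{11}) = -2 \tr R$.
\end{proof}

The second computation expresses these quantities through the error curve.

\begin{lemma}
For each $p \geq 0$ we have $a_p(s,m) \geq c$ for all $0 \leq s < m \leq k$. If $s/n \to x < t$, then
$$ a_1(s,k) \to T(t) \kappa(x,t) \qquad \mbox{and} \qquad a_2(s,k) \to -\tfrac12 \, \partial_t \left[ T(t)^2 \kappa(x,t) \right].$$
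\end{lemma}
\begin{proof}
We first show that, for $s \leq m < j$,
\begin{equation} \label{exch}
\E \, \frac{(N_s N_m)_{jj}}{d_j(m)} = \frac{T_s - T_{m+1}}{m+1-s}.
\end{equation}
We may take $j = m+1$. Let $S = \{s+1, \dots, m+1\}$. The matrix $(B^2)_{SS} B_{SS}^{-1}$ has trace $\tr N_s - \tr N_{m+1}$, and its diagonal entries are identically distributed. The vector $N_m e_j$ is a combination of the columns of $N_s$ indexed by $S$, and its restriction to $S$ is $d_j(m) e_j$. Therefore $N_m e_j = d_j(m) (N_s)_{\cdot S} B_{SS}^{-1} e_j$, and the last of those diagonal entries equals $(N_s N_m)_{jj}/d_j(m)$. This proves \eqref{exch}.

We subtract from \eqref{exch} its special case $s=m$ and sum over $j>m$. The left side becomes $\E \sum_j (RN)_{jj}/d_j(m)$. By \eqref{conc} we have $\E \max_j |1/d_j(m) - 1/\bar d_m| = o(1)$, and $RN$ has trace norm at most $m-s$. Writing $\sigma_u = T_{u-1} - 2T_u + T_{u+1}$, we get, uniformly in $s<m \leq k$,
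\begin{equation} \label{avg}
\begin{aligned}
a_1(s,m) &= \frac{T_m}{m-s} \left( \frac{T_s - T_{m+1}}{m+1-s} - (T_m - T_{m+1}) \right) + o(1) \\
&= T_m \sum_{u=s+1}^m \frac{(u-s) \, \sigma_u}{(m-s)(m+1-s)} + o(1).
\end{aligned}
\end{equation}
In particular, $T_u \sigma_u/2 = a_1(u-1,u) + o(1)$. Directly from the definition,
$$ a_1(u-1,u) = \E \, \frac{(N_{u-1})_{uu} (N_{u-1}^3)_{uu} - ((N_{u-1}^2)_{uu})^2}{((N_{u-1})_{uu})^2}.$$
(The numerator is the defect in the inequality \cite[Lemma 2]{stein}.) By \eqref{conc}, this equals $(b_1 b_3 - b_2^2)/b_1^2 + o(1)$, where $b_\ell = \E \tr N_{u-1}^\ell/(n-u+1)$. A Cholesky step subtracts a rank-one matrix of norm at most $1$, so $b_\ell$ and $T_u/n$ change by $\mathcal{O}(1/n)$ when $u$ increases by one. Hence $n \sigma_u = \varphi_n(u/n) + o(1)$ for functions $\varphi_n$ on $[0,t]$ that are uniformly bounded and uniformly Lipschitz. By \eqref{first}, their only possible limit point is $T''$. The Arzel\`a-Ascoli theorem then gives $n \sigma_u = T''(u/n) + o(1)$ uniformly. Now \eqref{avg} yields the limit of $a_1(s,k)$ and, with \eqref{convex} and \eqref{holder}, the lower bound.

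It remains to treat $a_2$. If $s/n \to x$ and $m/n \to y \in (x,t]$, then \eqref{exch} gives
$$ \frac{1}{n} \E \tr (N_s N_m) \to h(x,y) = T(y) \frac{T(x) - T(y)}{y-x}.$$
Moreover,
$$ \E \tr (N_s (N_m - N_{m+1})) = \E \, \frac{(N_m N_s N_m)_{m+1,m+1}}{d_{m+1}(m)} = \frac{\E \tr (N_s N_m^2)}{T_m} + o(1).$$
The last quotient is bounded and changes by $\mathcal{O}(1/n)$ when $s$ or $m$ increases by one. The same compactness argument shows that $\E \tr (N_s N_k^2)/n$ tends to
$$ - T(t) \, \partial_y h(x,t) = T(t) \left[ T'(t)^2 + \big( T(t) - (t-x) T'(t) \big) \kappa(x,t) \right].$$
Letting $x \to t$ gives the limit of $\E \tr (N_k^3)/n$. The claim now follows from $\tr(N^2 R) = \tr(N_s N_k^2) - \tr N_k^3$ and $\kappa(x,t) - \kappa(t,t) = -\frac12 (t-x) \, \partial_t \kappa(x,t)$.
\end{proof}

\subsection{A formula for the gain.} Let $1/n \leq \beta \leq n$, and suppose that the pivot chosen from $M^{(s)}$ is drawn with an exponent $\beta_s \in \{0, \beta\}$. We continue to write $\E_\beta$ for this process.

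Run $m \leq k$ steps and reorder the columns of $Q$ so that the pivots come first, in the order in which they were chosen, followed by the other columns in uniformly random order. If the permutation is odd, change the sign of the last column. Summing over permutations shows that the reordered matrix has the smooth density
$$ L = \prod_{s=0}^{m-1} (n-s) \, w_{s+1}(s) \leq n^n, \qquad \mbox{where} \quad w_j(s) = \frac{d_j(s)^{\beta_s}}{\sum_{i > s} d_i(s)^{\beta_s}},$$
with respect to the Haar measure. Under $\E_\beta$, functions of $Q$ will be evaluated at the reordered matrix. Set
$$ g_p(m) = \E F_{p,m} - \E_\beta F_{p,m} \qquad \mbox{and} \qquad \pi(s,m) = \E_\beta \sum_{j > m} w_j(s).$$
For $p \geq 1$, the number $g_p(m)$ is the gain after $m$ steps. The number $\pi(s,m)$ is the probability that a second, unused draw from $M^{(s)}$ is not among the first $m$ pivots. The next Lemma is the main step of the argument. It writes the gain as a sum of nonnegative terms, up to a small error.

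\begin{lemma}
For every integer $p \geq 0$, uniformly in $m \leq k$,
$$ g_p(m) = \sum_{s=0}^{m-1} \beta_s \, \pi(s,m) \, \frac{2 \max(p,1) \, a_p(s,m)}{(n-m) \, \bar d_s} + \mathcal{O}\left( \frac{\beta \log^3 n}{\sqrt n} \right).$$
\end{lemma}
\begin{proof}
\textit{1. Integration by parts.} Write $F = F_{p,m}$ and $F_U(Q) = F(UQ)$. By \eqref{heat} there is $\tau_0 = C (\log n)/n$ with $\| e^{\tau_0 \Delta} F - \E F\|_\infty \leq n^{-10}$. Differentiating $\E [ f e^{\tau \Delta} F]$ in $\tau$ gives, for every smooth $f$,
\begin{equation} \label{cov}
\Cov(F, f) = \int_0^{\tau_0} \E_U \, \E \langle \nabla F_U, \nabla f \rangle \, d\tau + \mathcal{O}(n^{-10} \, \E |f|),
\end{equation}
where $U = U_\tau$ is independent of $Q$. We take $f = L$, so that the left side is $-g_p(m)$. With $v_j(s) = \langle \nabla F_U, \nabla \log d_j(s) \rangle$, the identity $\nabla L = L \nabla \log L$ yields
\begin{equation} \label{stein}
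g_p(m) = \int_0^{\tau_0} \E_U \, \E_\beta \sum_{s<m} \beta_s \Big( \sum_{j>s} w_j(s) v_j(s) - v_{s+1}(s) \Big) \, d\tau + \mathcal{O}(n^{-10}).
\end{equation}
We want to replace $v_j(s)$ by its Haar mean $\bar v_j(s) = \E v_j(s)$. For fixed $U$, put
$$ \eta_j = \max_{0 \leq s < \min(j,m)} |v_j(s) - \bar v_j(s)| \qquad \mbox{and} \qquad Z^2 = \sum_{j=1}^n \eta_j^2.$$
Let $\Omega_U$ be the event that both $Q$ and $UQ$ lie in $\Omega$. It is invariant under reordering, so it has probability at least $1 - 2e^{-n}$ under both $\E$ and $\E_\beta$. The remarks after Lemma 1 apply to it as well.

\smallskip
\textit{2. A Lipschitz estimate.} Let $\tilde A = (UQ)^T D (UQ)$. By \eqref{pert}, the differential of $F_U$ is $\tr(G \, d\tilde A)$, where $G = p Y_m N_m^{p-1} Y_m^T$ for $p \geq 1$ and $G = -H_m$ for $p=0$, both evaluated at $\tilde A$. Thus $\nabla F_U = QK$ with $K = [\tilde A, G]$. Using \eqref{pert} again,
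$$ v_j(s) = \frac{y^T W y}{y^T A y}, \qquad \mbox{where} \quad y = Y_s e_j \quad \mbox{and} \quad W = [A,K].$$
On $\Omega_U$, the matrix $W$ has bounded operator norm and is $C$-Lipschitz in the Frobenius norm. In particular, $|v_j(s)| \leq C$ there.

Let $Q, Q' \in \Omega_U$. For each $j$ choose any $s_j < \min(j,m)$, and set $y_j = Y_{s_j} e_j$. We have $|y_j|, |y_j'| \leq C$ and, by \eqref{pert}, $|y_j' - y_j| \leq C |(A'-A) y_j|$. The denominators are at least $\varepsilon$, so
$$ |v_j'(s_j) - v_j(s_j)| \leq C |(A'-A) y_j| + C |(W' - W) y_j|.$$
If $V$ is the matrix with columns $y_1, \dots, y_n$, it follows that
\begin{equation} \label{lip}
\sum_{j=1}^n |v_j'(s_j) - v_j(s_j)|^2 \leq C \|V\|^2 \, \|Q' - Q\|_F^2.
\end{equation}

We claim that $\|V\| \leq C \log n$. Let $A = \Gamma \Gamma^T$ with $\Gamma$ lower triangular, and let $P_s$ project onto the first $s$ coordinates. Then $H_s = \Gamma^{-T} P_s \Gamma^{-1}$ and $y_j = e_j - \Gamma^{-T} P_{s_j} \Gamma^T e_j$. Hence $I - V = (\Gamma^{-T} P_m) \Xi$, where $\Xi$ is obtained from $\Gamma^T$ by keeping only the first $s_j$ entries of column $j$. We have $\|\Gamma^{-T} P_m\|^2 = \|H_m\| \leq 1/\varepsilon$. Each set $[s_j]$ is a disjoint union of dyadic intervals, at most one of each length. The entries of $\Xi$ that belong to intervals of one given length form submatrices of $\Gamma^T$ with disjoint rows and disjoint columns. Together they make up a matrix of norm at most $\|\Gamma\| \leq 1$. Summing over the lengths gives $\|\Xi\| \leq 1 + \log_2 n$, which proves the claim.

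\smallskip
\textit{3. Changing the measure.} The $s_j$ in \eqref{lip} are arbitrary, so $Z$ and all the $v_j(s)$ are $C \log n$-Lipschitz on $\Omega_U$. By \eqref{conc} and a union bound over $s$, we get $\E \eta_j^2 \leq C (\log^3 n)/n$, and hence $\E Z \leq C \log^{3/2} n$. Applying \eqref{conc} to $Z$ shows that, for a large constant $C'$,
$$ \PP \big( \Omega_U \cap \{ Z > C' \log^{3/2} n \} \big) \leq n^{-2n}.$$
Since $L \leq n^n$ and $Z$ is polynomially bounded, $\E_\beta Z^2 \leq C \log^3 n$ for every $U$.

For large $\beta$ the weights of a single step may sit on very few indices. However, the total weight $\omega_j = \sum_{s < \min(j,m)} w_j(s)$ received by an index is small on average. To see this, follow one index in the original labeling. Given $Q$ and the first $s$ pivots, the expected weight it receives from then on is the probability that it will still be chosen, which is at most $1$. Expanding the square shows that its total weight has second moment at most $2$. Therefore $\E_\beta \sum_j \omega_j^2 \leq 2n$. By the Cauchy-Schwarz inequality, replacing $v$ by $\bar v$ changes \eqref{stein} by at most
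$$ \tau_0 \, \beta \, \sup_U \E_\beta \sum_{j=1}^n (\omega_j + 1) \eta_j \leq C \, \frac{\log n}{n} \cdot \beta \sqrt{n} \, \log^{3/2} n.$$

\smallskip
\textit{4. The main term.} The function $F_U$ is invariant under signed permutations of the first $m$ columns and of the last $n-m$ columns. Hence $\bar v_j(s) = \bar v_{s+1}(s)$ for $s < j \leq m$, and $\bar v_j(s) = \bar v_n(s)$ for $j > m$. After the replacement, the integral in \eqref{stein} is
$$ \sum_{s<m} \beta_s \, \pi(s,m) \int_0^{\tau_0} \E_U \left[ \bar v_n(s) - \bar v_{s+1}(s) \right] d\tau.$$
We have $\langle \nabla F_U, \nabla d_j(s) \rangle = d_j(s) v_j(s)$ and $\E |d_j(s) - \bar d_s| \leq C/\sqrt n$. Thus \eqref{cov} with $f = d_j(s)$ gives
$$ \int_0^{\tau_0} \E_U \, \bar v_j(s) \, d\tau = \frac{\Cov(F, d_j(s))}{\bar d_s} + \mathcal{O}\left( \frac{\log n}{n^{3/2}} \right).$$
Lemma 2 completes the proof.
\end{proof}

\subsection{The diagonal is never flat.} For large $\beta$ we need to know that no choice of earlier pivots can make the remaining diagonal entries nearly equal.

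\begin{lemma}
With probability at least $1 - Ce^{-n}$, for every $S$ with $|S| < k$ there are at least $cn$ disjoint pairs $i, j \notin S$ with $|M^S_{ii} - M^S_{jj}| \geq c/\sqrt{n}$.
\end{lemma}
\begin{proof}
By symmetry, consider $S = [s]$, and write $M = N_s$. The squares of the off-diagonal entries in column $s+1$ sum to $d_{s+1}(s) \tr R$, where $R$ is taken with $m = s+1$. Since $a_0(s,s+1) \geq c$, we get $\E M_{ij}^2 \geq c/n$ for distinct $i,j > s$. Also $\E M_{ij} = 0$, so \eqref{conc} gives $\E M_{ij}^4 \leq C/n^2$. By H\"older's inequality, $\E |M_{ij}| \geq c/\sqrt n$.

The sum $\sum_{i<j} |M_{ij}|$ is $Cn$-Lipschitz on $\Omega$. It is therefore at least $c n^{3/2}$ on $\Omega$, except on a set of probability $Ce^{-cn^2}$. As $\|M\|_F^2 \leq n$, the Cauchy-Schwarz inequality then shows that at least $cn^2$ pairs satisfy $|M_{ij}| \geq c/\sqrt n$. Sort the pairs outside $S$ into $n$ matchings according to $i + j \bmod n$. The two eigenvalues of the $2 \times 2$ principal block of a pair differ by at least $2|M_{ij}|$. So, for some constant $b>0$, one of the matchings has at least $bn$ blocks with eigenvalue gap at least $b/\sqrt n$.

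Now fix a matching and rotate each of its pairs of columns of $Q$ by an independent uniform angle. This preserves the Haar measure and the gaps. It turns each difference $M_{ii} - M_{jj}$ into the gap times the cosine of an independent uniform angle. Consequently, the probability that at least $bn$ gaps are at least $b/\sqrt n$, while fewer than $bn/2$ pairs satisfy $|M_{ii} - M_{jj}| \geq \zeta b/\sqrt n$, is at most $2^n \zeta^{bn/2}$. For small $\zeta$ this is at most $e^{-2n}$. A union bound over the matchings and the sets $S$, in which the complement of $\Omega$ is counted only once, finishes the proof.
\end{proof}

\subsection{Proof of the Theorem.}
\begin{proof}
With Corollary 2 in mind, we assume only that $\beta_s = \beta$ for at least half of the steps $s<k$. Let
$$ J_s = \E_\beta \sum_{j > s} \Big( w_j(s) - \frac{1}{n-s} \Big) \log d_j(s)$$
be the expected excess of the logarithm of the pivot over the average. The numbers $z_j = \log((n-s) w_j(s))$ differ from $\beta_s \log d_j(s)$ by a term independent of $j$, so
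\begin{equation} \label{entropy}
\beta_s J_s = \E_\beta \, \frac{1}{n-s} \sum_{j>s} (e^{z_j} - 1) z_j.
\end{equation}
In particular $J_s \geq 0$, since $J_s = 0$ when $\beta_s=0$. On the intersection of $\Omega$ with the event \eqref{unif}, Taylor's formula gives, for all $|S| = s$,
$$ \frac{1}{n-s} \sum_{j \notin S} \log M^S_{jj} = \log \bar d_s + \frac{\tr M^S - T_s}{T_s} + \mathcal{O}(1/n).$$
Since $\det A_{SS}$ is the product of the pivots, it follows that
\begin{equation} \label{rec}
g_0(s+1) - g_0(s) = J_s - \frac{g_1(s)}{T_s} + \mathcal{O}(1/n), \qquad g_0(0) = 0.
\end{equation}
By \eqref{unif}, the numbers $g_0(s)$, $g_1(s)$ and $g_p(s)$ are all $\mathcal{O}(\sqrt n)$. Summing \eqref{rec} therefore gives $\sum_{s<k} J_s \leq C \sqrt n$.

\smallskip
\textit{1. Small exponents.} The average in \eqref{entropy} is the symmetrized relative entropy between $w(s)$ and the uniform distribution. By Pinsker's inequality,
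$$ \sum_{s<k} \left| \pi(s,k) - \frac{n-k}{n-s} \right|^2 \leq \sum_{s<k} \beta_s J_s \leq C \beta \sqrt n.$$
We insert this into Lemma 4 and use the Cauchy-Schwarz inequality to obtain
\begin{equation} \label{linear}
g_p(k) = \sum_{s<k} \beta_s \, \frac{2p \, a_p(s,k)}{T_s} + \beta \cdot \mathcal{O}\left( \Big( \frac{\beta}{\sqrt n} \Big)^{1/2} + \frac{\log^3 n}{\sqrt n} \right).
\end{equation}
By Lemma 3 and \eqref{holder}, each coefficient $2p \, a_p(s,k)/T_s$ lies between $c/n$ and $C/n$. Let $\gamma_{p,n}$ be their sum. For $\beta_s \equiv \beta$, equation \eqref{linear} is the asserted asymptotic formula. The limits of $\gamma_{1,n}$ and $\gamma_{2,n}$ follow from Lemma 3, \eqref{first} and bounded convergence. Equation \eqref{linear} also shows that there is $c_0 > 0$ such that $g_p(k)$ is of order $\beta$ for $1/n \leq \beta \leq c_0 \sqrt n$.

\smallskip
\textit{2. Large exponents.} Let $c_0 \sqrt n \leq \beta \leq n/\log^4 n$. Only the bound $g_p(k) \geq c\sqrt n$ remains to be shown. We no longer know the numbers $\pi(s,m)$, but Lemma 4 contains the same ones for every $p$. Set
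$$ \Phi(m) = \frac1n \sum_{s<m} \beta_s \, \pi(s,m) \geq 0 \qquad \mbox{and} \qquad \mathcal{E} = \frac{\sqrt n}{\log n}.$$
Lemmas 3 and 4 give
\begin{equation} \label{compare}
c \, \Phi(m) - C \mathcal{E} \leq g_q(m) \leq C \, \Phi(m) + C \mathcal{E} \qquad \mbox{for } q \in \{0,1,p\} \mbox{ and } m \leq k.
\end{equation}
It is therefore enough to prove that $g_0(k) \geq c \sqrt n$.

Consider a step with $\beta_s = \beta$. Diagonal entries are at most $1$, so each pair from Lemma 5 has $|z_i - z_j| \geq c \beta/\sqrt n$. Thus at least $cn$ indices satisfy $|z_j| \geq c\beta/\sqrt n$. As $(e^z - 1) z \geq \min(z^2, |z|)/2$, equation \eqref{entropy} gives $J_s \geq c/\sqrt n$.

By \eqref{compare} and $T_s \geq cn$, we have $g_1(s)/T_s \leq (C/n) (g_0(s) + C \mathcal{E})$ for all $s < k$. Hence \eqref{rec} implies
$$ g_0(s+1) \geq \Big( 1 - \frac{C}{n} \Big) g_0(s) + J_s - \frac{C' \mathcal{E}}{n}.$$
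Iterating this inequality yields $g_0(k) \geq c \sum_{s<k} J_s - C' \mathcal{E} \geq c \sqrt n$.
\end{proof}

\subsection{Proof of Corollary 1.}
\begin{proof}
By the Proposition, the expression in parentheses is at most $C \sqrt n$. It is at least $\gain_p(\beta)$, which is at least $c \sqrt n$ by the Theorem.
\end{proof}

\subsection{Proof of Corollary 2.}
\begin{proof}
Let $\beta_s = \beta$ for even $s$ and $\beta_s = 0$ for odd $s$. The proof of the Theorem covers this choice and gives the order of the gain. For $p \in \{1,2\}$, the main term of \eqref{linear} is $\beta$ times the sum of every second term of $\gamma_{p,n}$. By Lemma 3, \eqref{first} and bounded convergence, this sum tends to $\frac12 \lim \gamma_{p,n}$.
\end{proof}

\end{document}
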